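\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ltwo}{\mathbb{L}_2(\mathbb{R})}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title[An elementary proof in adaptive density deconvolution]{An elementary proof of the oracle inequality in adaptive density deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A density $g$ is to be recovered from $n$ observations blurred by an additive noise of known law. Comte, Rozenholc and Taupin proved an oracle inequality for a penalized projection estimator whose frequency cut-off is selected on a grid of step $\Delta$. We give a short, self-contained proof of their theorem, for ordinary smooth and super smooth errors. A telescoping sum replaces Talagrand's inequality, and the summation over the models reduces to the series $\sum k^{-2}$. The proof also shows that the remainder term does not grow when the grid is refined.
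\end{abstract}
\maketitle

\noindent{\bf Keywords.} {\small Density deconvolution. Martingale. Model selection. Oracle inequality. Penalized contrast.}

\section{Introduction}

We observe
\begin{equation}\label{model}
Z_i=X_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
and wish to estimate the common density $g$ of the $X_i$'s. The level $\sigma$ and the density $f_\varepsilon$ of the $\varepsilon_i$'s are known. The usual estimators divide the empirical characteristic function by that of the noise and keep the frequencies in an interval $[-\ell,\ell]$. The bias decreases with $\ell$. The variance grows polynomially for ordinary smooth errors and exponentially for super smooth ones. Rates of convergence go back to Carroll and Hall~(1988) and Fan~(1991), and adaptive estimation to Pensky and Vidakovic~(1999).

Comte et al.~(2006) select $\ell$ in $\pi\mathbb N$ by penalization, following Barron et al.~(1999). Theorem~2.1 of Comte et al.~(2007) extends their oracle inequality to a grid of any step $\Delta$, with a remainder $c/(\Delta n)$. Its proof takes several estimates from the first paper and applies the inequality of Talagrand~(1996) to each pair of models. Two series are then summed, with a parameter tuned separately for three classes of errors. Talagrand's inequality has remained the usual tool in this area; see Comte and Lacour~(2013) and Scricciolo~(2026). For direct observations, Lerasle et al.~(2015) use concentration of degenerate $U$-statistics instead. Duval and Kappus~(2018) rely on Hoeffding's inequality, but they study another selection rule and lose a factor $\ln n$.

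Our purpose is to prove the whole theorem of Comte et al.~(2007) without quoting any concentration inequality. We use two observations. First, the stochastic error is a mean of independent vectors of $\Ltwo$ whose squared norms are bounded, for every sample, by a multiple of the variance bound. A telescoping sum then controls its norm by a real martingale. Second, this norm increases with $\ell$. It is therefore enough to control it at the lengths where the rescaled penalty is an integer, and neither the grid nor the growth of the variance enters the summation.

Bounding a norm pathwise by a real martingale is a known idea. We take it from Rakhlin and Sridharan~(2015, inequality~(3)); see also Cutkosky and Mehta~(2021), Zhang and Cutkosky~(2022) and, for earlier dimension-free bounds, Kallenberg and Sztencel~(1991) and Pinelis~(1994). What matters here is that the variance of this martingale involves only one direction at a time. We claim no novelty for the resulting Lemma~\ref{vector} as a statement: bounds of this type follow from Talagrand's inequality, and Janz~(2026, Proposition~4.6) gives one for martingales. Our contribution is the proof of the oracle inequality as a whole.

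Section~2 describes the estimators, bounds their variance and truncation terms, and states the theorem. Section~3 compares the two proofs. The proof of the theorem is in the Appendix.

\section{General framework and theoretical results}

\subsection{Notations and assumptions}

We write $u^*(x)=\int e^{ixy}u(y)dy$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\Ltwo$. The assumptions on Model~\eqref{model} are those of Comte et al.~(2007).
\begin{itemize}
\item[$(\mathbf A_1)$] $(X_i)$ and $(\varepsilon_i)$ are two independent i.i.d. sequences.
\item[$(\mathbf A_2)$] $f_\varepsilon\in\Ltwo$, and $f_\varepsilon^*$ does not vanish.
\item[$(\mathbf A_3)$] $|f_\varepsilon^*(x)|\ge\kappa_0(1+x^2)^{-\gamma/2}e^{-\mu|x|^\delta}$ for all $x$, where $\kappa_0>0$ and $\gamma,\mu,\delta\ge0$.
\item[$(\mathbf A_4)$] $g\in\Ltwo$ and $\int x^2g^2(x)dx\le M_2<\infty$.
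\end{itemize}
We keep their conventions. Thus $\mu=0$ if and only if $\delta=0$. If $\sigma>0$ and $\delta=0$, then $(\mathbf A_2)$ and $(\mathbf A_3)$ force $\gamma>1/2$. If $\sigma=0$, these two assumptions are dropped, and we take $\gamma=\mu=\delta=0$, $0<\kappa_0\le1$ and $0^0=1$. A constant \emph{depends on the noise} if it is a function of $f_\varepsilon,\sigma,\kappa_0,\gamma,\mu,\delta$.

\subsection{The projection spaces and the estimators}

Let $S(\ell)$ be the space of real functions $t\in\Ltwo$ such that $t^*$ vanishes outside $[-\ell,\ell]$. For $\Delta>0$ and $1\le m\le m_n$, put $\ell_m=m\Delta=\pi L_m$ and
$$\varphi_{m,j}(x)=\sqrt{L_m}\,\frac{\sin\pi(L_mx-j)}{\pi(L_mx-j)},\qquad j\in\mathbb Z.$$
Since $\varphi_{m,j}^*(x)=L_m^{-1/2}e^{ijx/L_m}\ind_{|x|\le\ell_m}$, these functions form an orthonormal basis of $S(\ell_m)$. Those with $|j|\le K_n$, where $K_n$ is an integer, span a space $S_m^{(n)}$. The orthogonal projections of $g$ on $S(\ell_m)$ and $S_m^{(n)}$ are denoted by $g_m$ and $g_m^{(n)}$. The contrast is\footnote{The sign in $u_t$ is that of Comte et al.~(2006) and of the final formula for the coefficients in Comte et al.~(2007, Section~3.2). Section~2.2.2 of the latter prints $f_\varepsilon^*(-\sigma x)$, which is the same for symmetric errors.}
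$$\gamma_n(t)=\|t\|^2-\frac2n\sum_{i=1}^nu_t^*(Z_i),\qquad u_t(x)=\frac{t^*(-x)}{2\pi f_\varepsilon^*(\sigma x)}.$$
Let $\hat g_m^{(n)}$ minimize $\gamma_n$ over $S_m^{(n)}$. The adaptive estimator is
\begin{equation}\label{estim}
\tilde g=\hat g_{\hat m}^{(n)},\qquad \hat m\in\arg\min_{1\le m\le m_n}\big[\gamma_n(\hat g_m^{(n)})+\pen(\ell_m)\big].
\end{equation}

\subsection{Variance and truncation terms of the non adaptive estimator}

For $\ell\ge0$, set
$$w(\ell)=\kappa_0^{-2}(1+\sigma^2\ell^2)^\gamma e^{2\mu(\sigma\ell)^\delta},\qquad V(\ell)=\frac1\pi\int_0^\ell w(x)dx.$$
The function $w$ is nondecreasing and $|f_\varepsilon^*(\sigma x)|^{-2}\le w(|x|)$. Let $\beta=2\gamma+1$ if $\delta=0$, and $\beta=2\mu\delta\sigma^\delta$ if $\delta>0$. As $\ell\to\infty$,
$$\frac{(\ell^{1-\delta}w(\ell))'}{w(\ell)}=\ell^{-\delta}\Big(1-\delta+\frac{2\gamma\sigma^2\ell^2}{1+\sigma^2\ell^2}\Big)+2\mu\delta\sigma^\delta\longrightarrow\beta,$$
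so l'H\^opital's rule gives
\begin{equation}\label{equiv}
V(\ell)\sim\frac{\ell^{1-\delta}w(\ell)}{\pi\beta}\sim\frac{\lambda_1}\pi\,\ell^{2\gamma+1-\delta}e^{2\mu(\sigma\ell)^\delta},\qquad\text{where }\lambda_1=\frac{\sigma^{2\gamma}}{\kappa_0^2\beta}.
\end{equation}

For $z\in\mathbb R$, define $Y_\ell(z)\in S(\ell)$ by its Fourier transform $e^{ixz}\ind_{|x|\le\ell}/f_\varepsilon^*(\sigma x)$. By Plancherel's formula, for $t\in S(\ell)$,
\begin{equation}\label{planch}
u_t^*(z)=\langle t,Y_\ell(z)\rangle,\qquad\|Y_\ell(z)\|^2\le V(\ell),\qquad\|u_t^*\|^2\le w(\ell)\|t\|^2.
\end{equation}
Since $\E e^{ixZ_1}=g^*(x)f_\varepsilon^*(\sigma x)$, the mean $\E Y_\ell(Z_1)$ is the projection of $g$ on $S(\ell)$. Put
$$\xi_{\ell,i}=Y_\ell(Z_i)-\E Y_\ell(Z_i),\qquad\nu_\ell=\frac1n\sum_{i=1}^n\xi_{\ell,i}.$$
Then \eqref{planch} gives
\begin{equation}\label{moments}
\|\xi_{\ell,i}\|^2\le4V(\ell),\qquad n\E\|\nu_\ell\|^2\le V(\ell),
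\end{equation}
and
\begin{equation}\label{contrast}
\gamma_n(t)=\|t-g\|^2-\|g\|^2-2\langle t,\nu_\ell\rangle\qquad\text{for }t\in S(\ell).
\end{equation}
Moreover, $\nu_\ell^*$ is the restriction to $[-\ell,\ell]$ of a function that does not depend on $\ell$. Hence $\ell\mapsto\|\nu_\ell\|$ is continuous and nondecreasing.

For the truncation term, let $a_j=\langle g,\varphi_{m,j}\rangle$ and $b_j=\int xg(x)\varphi_{m,j}(x)dx$, so that $\sum b_j^2\le M_2$. Integrating the bound $|(L_mx-j)\varphi_{m,j}(x)|\le\sqrt{L_m}/\pi$ against $g$ gives $|ja_j|\le L_m|b_j|+\sqrt{L_m}/\pi$. Therefore, if $K_n\ge(M_2+1)n$,
\begin{equation}\label{trunc}
\|g_m-g_m^{(n)}\|^2=\sum_{|j|>K_n}a_j^2\le\frac{2L_m^2M_2}{K_n^2}+\frac{4L_m}{\pi^2K_n}\le\frac{\ell_m^2}{n^2}+\frac{\ell_m}n.
\end{equation}

\subsection{Risk of the adaptive estimator}

Define
$$P(\ell)=16\lambda\,\ell^{2\gamma+\rho}e^{2\mu(\sigma\ell)^\delta},$$
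where
$$\rho=(1-\delta)\vee\Big(\frac{1+\delta}2\wedge1\Big),\qquad\lambda=\begin{cases}\lambda_1&\text{if }\delta<1,\\2\mu\sigma^\delta\lambda_1&\text{if }\delta\ge1.\end{cases}$$
The function $P$ is an increasing bijection of $[0,\infty)$.

\begin{thm}\label{main}
Assume $(\mathbf A_1)$--$(\mathbf A_4)$, $K_n\ge(M_2+1)n$, $\pen(\ell_{m_n})\le B$ and
\begin{equation}\label{pen}
\pen(\ell_m)\ge4P(\ell_m)/n,\qquad1\le m\le m_n.
\end{equation}
Then, for all $n\ge1$ and $\Delta>0$,
\begin{equation}\label{oracle}
\E\|g-\tilde g\|^2\le C\min_{1\le m\le m_n}\big[\|g-g_m\|^2+\pen(\ell_m)\big]+\frac c{(\Delta\vee1)\,n},
\end{equation}
where $C$ and $c$ depend only on the noise and on $B$. If $\sigma>0$, one can take $C=6$.
\end{thm}

This contains Theorem~2.1 of Comte et al.~(2007). There the remainder is $c/(\Delta n)$, and $n\,\pen(\ell_m)e^{-2\mu(\sigma\ell_m)^\delta}$ is required to be at least

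\smallskip
\begin{tabular}{lll}
\textbf{1)}&$\kappa\lambda_1\ell_m^{2\gamma+1-\delta}$&if $0\le\delta<1/3$,\\
\textbf{2)}&$\kappa[\lambda_1+\mu\sigma^{1/3}\pi^{1/3}\lambda_2]\ell_m^{2\gamma+2/3}$&if $\delta=1/3$,\\
\textbf{3)}&$\kappa[\lambda_1+\mu\pi^\delta\lambda_2]\ell_m^{2\gamma+((1/2+\delta/2)\wedge1)}$&if $\delta>1/3$,
\end{tabular}
\smallskip

\noindent where $\kappa$ is numerical and $\lambda_1,\lambda_2$ depend on $\gamma,\kappa_0,\mu,\delta,\sigma$. Take $\kappa=64$, $\lambda_1$ as in \eqref{equiv} and $\lambda_2=\sigma^\delta\lambda_1$. In each case the exponent is $2\gamma+\rho$ and the coefficient is at least $64\lambda$, because $\pi^\delta\ge2$ when $\delta\ge1$. So \eqref{pen} holds.

\begin{rem}
The original statement does not fix the values of its constants. Our $\lambda_1$ is at most the one in Section~2.3 of Comte et al.~(2007), which is thus also admissible. For $\delta<1$, any $\lambda_2\ge0$ will do. For $\delta\ge1$ we use $\lambda_2=\sigma^\delta\lambda_1$, and not the auxiliary value in their appendix. The dependence of the constants on $\sigma$ and $B$ is implicit in their statement and present in their proof.
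\end{rem}

\section{Concluding remarks}

The argument uses nothing deeper than Plancherel's formula and conditional expectation, and it simplifies the original one in three places. Talagrand's inequality is replaced by Lemma~\ref{vector}, which is proved in a few lines. The two series over the models, with their three tunings, are replaced by $\sum k^{-2}$. Finally, the three penalties come from one requirement: $P$ must dominate both the total variance $V$ and $v\ln P$, where $v$ bounds the variance in a single direction. For $0<\delta<1$, the bounds on these two quantities carry the powers $\ell^{1-\delta}$ and $\ell^{(1+\delta)/2}$, which cross at $\delta=1/3$.

The factor $1/\Delta$ in the original remainder suggested that fine grids have a cost. By \eqref{oracle} they have none, and $\Delta$ may tend to zero at any speed. We have not tried to optimize $\kappa$, and the value $64$ is not meant for practical calibration.

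\section*{Appendix: proof of Theorem \ref{main}}

When $\sigma=0$, we assume in Steps 2 and 3 that $\|g\|\le1$. Step~4 removes this restriction.

\subsection*{1) A bound for sums of random vectors}

\begin{lem}\label{vector}
Let $p>0$ and $2\le s\le\sqrt n$. Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in a real separable Hilbert space. Assume that $\|\xi_i\|^2\le p/8$, and that $\E\langle t,\xi_i\rangle^2\le p/(4s)$ whenever $\|t\|\le1$. Then
$$\E\Big(\frac1n\Big\|\sum_{i=1}^n\xi_i\Big\|^2-p\Big)_+\le p\,e^{-s/4}.$$
\end{lem}

\begin{proof}
Put $y_i=\xi_i/\sqrt{np}$, $x_0=0$, $x_i=x_{i-1}+y_i$, and
$$r_i=\sqrt{1/16+\|x_i\|^2},\qquad d_i=\langle x_{i-1}/r_{i-1},y_i\rangle.$$
Since $r_{i-1}\ge r_0=1/4$ and $\|y_i\|^2\le1/(8n)$,
$$r_i-r_{i-1}\le\frac{r_i^2-r_{i-1}^2}{2r_{i-1}}=d_i+\frac{\|y_i\|^2}{2r_{i-1}}\le d_i+\frac1{4n}.$$
Summing over $i$ gives $\|x_n\|\le r_n\le1/2+\sum_id_i$.

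Let $\E_{i-1}$ be the expectation given $\xi_1,\dots,\xi_{i-1}$. The vector $x_{i-1}/r_{i-1}$ is a function of these variables and has norm at most one. Hence $\E_{i-1}d_i=0$, $\E_{i-1}d_i^2\le1/(4sn)$ and $|sd_i|\le1$. As $e^u\le1+u+u^2$ for $|u|\le1$, we get $\E_{i-1}e^{sd_i}\le e^{s/(4n)}$. By successive conditioning,
$$\E e^{s(\|x_n\|-1)}\le e^{-s/2}\,\E e^{s\sum_id_i}\le e^{-s/4}.$$
For $u\ge1$ we have $u^2\le e^{2(u-1)}\le e^{s(u-1)}$. Thus $(\|x_n\|^2-1)_+\le e^{s(\|x_n\|-1)}$. Take expectations and multiply by $p$.
\end{proof}

\subsection*{2) Study of the variance in one direction}

Let
$$v(\ell)=\sup\big\{\E[u_t^*(Z_1)^2]:\ t\in S(\ell),\ \|t\|\le1\big\}.$$
By \eqref{planch}, $\E\langle t,\xi_{\ell,i}\rangle^2\le v(\ell)\le V(\ell)$ for all such $t$.

\begin{lem}\label{variance}
For all $\ell$ beyond a threshold that depends only on the noise,
$$32V(\ell)\le P(\ell)\qquad\text{and}\qquad48\,v(\ell)\ln P(\ell)\le P(\ell).$$
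\end{lem}

\begin{proof}
We omit the argument $\ell$, which tends to infinity. By \eqref{equiv},
$$\frac VP\sim\frac{\lambda_1}{16\pi\lambda}\,\ell^{1-\delta-\rho},\qquad\ln P=2\mu(\sigma\ell)^\delta+O(\ln\ell).$$
If $\delta\ge1$, then $V\ln P/P\to1/(16\pi)<1/48$. Both claims follow, since $v\le V$.

Let $\delta<1$. The first claim holds because $\lambda=\lambda_1$ and $\rho\ge1-\delta$. Put $\alpha=\rho-\frac{1-\delta}2=\delta\vee\frac{1-\delta}2$. Then, by \eqref{equiv} again,
\begin{equation}\label{orders}
w/V\to0,\qquad\sqrt{wV}/P=O(\ell^{-\alpha}),\qquad\ln P=O(\ell^\alpha).
\end{equation}
Let $h=(u_t^*)^2$, with $t\in S(\ell)$ and $\|t\|\le1$. By \eqref{planch}, $0\le h\le V$ and $\int h\le w$, so $\|h\|\le\sqrt{wV}$.

If $\sigma>0$, let $f\in\Ltwo$ be the density of $\sigma\varepsilon_1$. For $A>0$, we have $f\le A+f\ind_{f>A}$. Conditioning on $X_1$ and using the Cauchy--Schwarz inequality, we find
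$$v\le Aw+\|f\ind_{f>A}\|\sqrt{wV}.$$
Letting $\ell$ and then $A$ tend to infinity shows that $v=o(\sqrt{wV})$, uniformly in $g$. By \eqref{orders}, $v\ln P=o(P)$.

If $\sigma=0$, then $\E h(X_1)\le\|g\|\,\|h\|\le\sqrt{wV}$, and $v\ln P/P=O(\ell^{-1/2}\ln\ell)$.
\end{proof}

\subsection*{3) Study of all the lengths at once}

Let
$$W_n=\sup\big\{n\|\nu_\ell\|^2-P(\ell):\ \ell\ge0,\ P(\ell)\le Bn\big\}.$$
We apply the classical slicing device to the values of $P$.

\begin{lem}\label{uniform}
We have $\E W_n\le c_0$, where $c_0$ depends only on the noise and on $B$.
\end{lem}

\begin{proof}
For each integer $k\ge0$, let $\tau_k=P^{-1}(k)$. Choose an integer $k_0\ge2$, depending only on the noise and on $B$, such that for all $k\ge k_0$, Lemma~\ref{variance} applies at $\tau_k$ and $B(12\ln k)^2\le k-1$.

If $k_0\le k\le Bn+1$, then $s=12\ln k$ lies in $[2,\sqrt n]$. By \eqref{moments} and Lemma~\ref{variance}, the vectors $\xi_{\tau_k,i}$ of $S(\tau_k)$ satisfy the assumptions of Lemma~\ref{vector} with $p=k$. Hence
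$$\E\big(n\|\nu_{\tau_k}\|^2-k\big)_+\le k\,e^{-3\ln k}=k^{-2}.$$
Given $\ell$ with $P(\ell)\le Bn$, let $k=\lceil P(\ell)\rceil$. Then $\|\nu_\ell\|\le\|\nu_{\tau_k}\|$ and $P(\ell)\ge k-1$. Separating $k\le k_0$ from $k>k_0$, we obtain
$$W_n\le n\|\nu_{\tau_{k_0}}\|^2+1+\sum_{k_0<k\le Bn+1}\big(n\|\nu_{\tau_k}\|^2-k\big)_+.$$
By \eqref{moments}, $\E W_n\le V(\tau_{k_0})+2$.
\end{proof}

\subsection*{4) End of the proof}

We begin with the standard comparison of contrasts, as in Barron et al.~(1999) and Comte et al.~(2006). Fix $m$ and let $\ell=\ell_m\vee\ell_{\hat m}$. Both $\tilde g$ and $g_m^{(n)}$ belong to $S(\ell)$. By \eqref{estim}, $\gamma_n(\tilde g)+\pen(\ell_{\hat m})\le\gamma_n(g_m^{(n)})+\pen(\ell_m)$, so \eqref{contrast} gives
$$\|\tilde g-g\|^2\le\|g_m^{(n)}-g\|^2+2\langle\tilde g-g_m^{(n)},\nu_\ell\rangle+\pen(\ell_m)-\pen(\ell_{\hat m}).$$
Write $\tilde g-g_m^{(n)}=(\tilde g-g)+(g-g_m^{(n)})$ and use $2ab\le a^2/2+2b^2$ twice. This yields
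$$2\langle\tilde g-g_m^{(n)},\nu_\ell\rangle\le\tfrac12\|\tilde g-g\|^2+\tfrac12\|g_m^{(n)}-g\|^2+4\|\nu_\ell\|^2.$$
By \eqref{pen}, $P(\ell)\le P(\ell_{m_n})\le Bn$, and therefore
$$4\|\nu_\ell\|^2\le\frac{4P(\ell)+4W_n}n\le\pen(\ell_m)+\pen(\ell_{\hat m})+\frac{4W_n}n.$$
These three inequalities, Pythagoras' theorem and \eqref{trunc} give
\begin{equation}\label{path}
\|\tilde g-g\|^2\le3\|g-g_m\|^2+4\,\pen(\ell_m)+3\Big(\frac{\ell_m}n+\frac{\ell_m^2}{n^2}\Big)+\frac{8W_n}n.
\end{equation}
We now deduce that, for constants $C'$ and $c'$ depending only on the noise and on $B$,
\begin{equation}\label{almost}
\E\|\tilde g-g\|^2\le C'\big[\|g-g_m\|^2+\pen(\ell_m)\big]+c'/n.
\end{equation}

\medskip\noindent\textbf{a) Case $\sigma>0$.}
Either $\delta>0$ or $2\gamma+\rho>2$, so $x^2=o(P(x))$ as $x\to\infty$. Hence $3(x+x^2)\le4P(x)+c_1$ for all $x\ge0$, where $c_1$ depends only on the noise. The third term of \eqref{path} is then at most $\pen(\ell_m)+c_1/n$. Lemma~\ref{uniform} gives \eqref{almost} with $C'=5$ and $c'=c_1+8c_0$.

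\medskip\noindent\textbf{b) Case $\sigma=0$.}
Here $P(x)=16\kappa_0^{-2}x$. Thus $\ell_m/n\le\pen(\ell_m)\wedge B$, and the third term of \eqref{path} is at most $3(1+B)\pen(\ell_m)$.

Let $q=1+\|g\|^2$, and let $\nu'_x$ and $W_n'$ be built from the sample $(qX_i)$. The density of $qX_1$ has squared norm $\|g\|^2/q\le1$, so $\E W_n'\le c_0$ by Lemma~\ref{uniform}. A change of variable gives $\|\nu_x\|^2=q\|\nu'_{x/q}\|^2$. Since $P$ is linear and $q\ge1$, it follows that $W_n\le qW_n'$. Also $\|g\|^2\le\|g-g_m\|^2+\ell_m/\pi$, because $|g^*|\le1$. Therefore
$$\E W_n/n\le c_0\big[1/n+\|g-g_m\|^2+\pen(\ell_m)\big],$$
and \eqref{almost} holds again.

\medskip
Finally, fix $\Delta_0\ge1$ with $4P(\Delta_0)\ge c'$. If $\Delta\le\Delta_0$, then $c'/n\le c'\Delta_0/((\Delta\vee1)n)$. If $\Delta>\Delta_0$, then $\ell_m>\Delta_0$ and $c'/n\le\pen(\ell_m)$. As $m$ was arbitrary, \eqref{oracle} holds with $C=C'+1$ and $c=c'\Delta_0$.\hfill$\Box$

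\end{document}
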